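# Finite-Sample Valid Inference with High-Dimensional Learned Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a test for a linear instrumental variable (IV) regression in which the instrument is learned from the data by an arbitrary algorithm. Its level is guaranteed in finite samples, for any number and strength of instruments and any error dependence. The guarantee requires that the instruments be exchangeable, be independent of the errors, and have no first-stage spillovers.

The test avoids the power loss of sample splitting. Suppose that fourth-moment and nondegeneracy conditions hold, the instruments are i.i.d., and the first-stage error is a multiple of the structural error plus i.i.d. noise. Then, up to any prescribed tolerance, its local asymptotic power is at least that of the uncorrected cross-fitted test. The learner need be neither consistent nor stable. In a Gaussian model with proportionally many weak instruments, the test comes arbitrarily close to the power envelope. In the same model, any test that also tolerates one-directional spillovers, as split-sample and sequential tests do, retains at most half of the information.

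## 1 Introduction

Empirical IV studies often have many candidate instruments, each carrying little information. Examples include the quarter-of-birth interactions of Angrist and Krueger (1991), judge indicators, and genetic variants. Researchers compress them into one fitted instrument by least squares, ridge regression, the lasso, or a more flexible method. When the number of instruments $K$ is comparable to the sample size $N$, this fit is generally inconsistent. The same data sets often have errors that are correlated across space or along an unobserved network.

Feng, Jaidee and Wang (2025) show that the dependence need not be modelled if the instruments are drawn independently of the errors. Their self-normalized statistic is asymptotically normal when $K/N\to c\in(0,\infty)$. Two difficulties remain. Their guarantee is asymptotic and, as they point out, excludes fixed $K$. Their statistic is also of Anderson–Rubin (AR) type, so it ignores what the first stage reveals about which instruments matter. The local alternatives in their power theory are of order $N^{-3/10}$ rather than $N^{-1/2}$.

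Sample splitting uses the first stage and retains a finite-sample guarantee, but each observation then serves only one of the two purposes. This is costly in high dimensions, where neither part of the sample can be small. Cross-fitting uses each observation for both purposes and loses the guarantee. This paper shows that one can have both. There are three results.

1. **Level.** If the instruments are exchangeable, independent of the errors, and free of first-stage spillovers, our test has level $\alpha$ for every $N$, every $K$, every error distribution and every learner (Theorem 1).

2. **Power.** Under moment and nondegeneracy conditions and a linear form of endogeneity, the test has at least the asymptotic power of the uncorrected cross-fitted test, up to a chosen tolerance (Theorem 2). If the learner's out-of-sample performance converges, this is the power of an oracle that receives a second sample for training. That sample is nearly as large as the first, and its responses carry an arbitrarily small amount of added noise.

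3. **Limits.** In a Gaussian model with many weak instruments, the best attainable noncentrality is some number $h$, and our test approaches it. Tests that remain valid under one-directional spillovers cannot exceed $h/\sqrt2$. Tests that remain valid under unrestricted spillovers have trivial power (Theorem 3).

The main device is a weight attached to the cross-fitted rejection decision. Given the training data, the weight makes the decision integrate to $\alpha$, whatever those data are. Across repeated splits, it averages to one. The number of splits needed does not grow with $N$ or $K$, but it can be very large. Our contribution is to establish what is attainable, and we have not tuned the procedure for practice.

**Literature Review.** Exact distribution-free IV tests go back to Imbens and Rosenbaum (2005) and Andrews and Marmer (2008). They are of AR type. Kleibergen (2002) and Moreira (2003) gain power by using the first stage after removing its correlation with the structural error, an idea that we borrow. Tuvaandorj (2024) gives permutation versions of these tests, but proves finite-sample validity only for the AR version. Split-sample IV methods are due to Angrist and Krueger (1995) and Dufour and Jasiak (2001).

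With many instruments, asymptotic tests for independent errors include those of Crudu, Mellace and Sándor (2021), Mikusheva and Sun (2022), Matsushita and Otsu (2024), and Dovì, Kock and Mavroeidis (2024). Kolesár et al. (2026) and Huo, Wu and Guo (2026) treat clustered data. Farbmacher et al. (2024) analyze ridge first stages by random matrix theory. Inference with learned instruments, as in Belloni et al. (2012), Chernozhukov et al. (2018) and Yu (2026), is also asymptotic. Mikusheva and Sun (2024) discuss the difficulty of cross-fitting a general learner when instruments are weak.

Averaging nonnegative statistics over splits is a known way to preserve finite-sample validity (Wasserman, Ramdas and Balakrishnan, 2020; Vovk and Wang, 2021). The resulting tests typically lose a constant factor in efficiency (Dunn et al., 2023; Ramdas and Manole, 2023). Guo and Shah (2023) recover power from multiple splits with an asymptotic guarantee. We use the permutation normalization of Wang and Ramdas (2022) and the randomized rejection rule of Ramdas and Manole (2023). Lemma 1 is a variant of the principle that subsampling stabilizes any algorithm (Soloff, Barber and Willett, 2024). We know of no earlier distribution-free IV test that is valid in finite samples and has full-sample power when the first stage cannot be estimated consistently.

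Section 2 defines the test and gives the level and power theorems. Section 3 compares its power with known benchmarks and derives the upper bounds. Section 4 concludes. All proofs are in the Appendix.

## 2 Model and Test Statistic

Consider the model
$$
y_i=x_i\beta+\varepsilon_i,\qquad x_i=\Pi_i(z_i),\qquad i\in[N], \tag{1}
$$
where $y_i$ and $x_i$ are scalars, $z_i\in\mathbb R^K$, and $\Pi_i$ is an unknown random function. An intercept is absorbed in $\varepsilon_i$. The linear first stage is the case $\Pi_i(z)=z'\pi+v_i$. Binary treatments and heterogeneous first stages are also covered. We test
$$
H_0:\beta=\beta_0,
$$
and write $\Delta=\beta-\beta_0$ and $y_i^*=y_i-x_i\beta_0$. The stacked data are $Y^*$, $X$ and $Z$.

A *learner* is a measurable, possibly randomized map from a finite unordered sample of (instrument, response) pairs to a function $\hat f:\mathbb R^K\to\mathbb R$. It may depend on $N$. We center the responses before passing them to the learner, so its output is unchanged when a constant is added to all of them.

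Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $q_\alpha=\Phi^{-1}(1-\alpha)$. Let $\mathcal R$ be either $\{t:|t|>q_{\alpha/2}\}$ or $\{t:t>q_\alpha\}$. Fix a holdout fraction $\delta\in(0,1)$, a tolerance $\gamma\in(0,1)$, a noise level $\tau>0$ and a positive integer $L$. Put $p=1-\delta$ and $M=L^2$. Undefined slopes and correlation statistics are set to zero.

One repetition of the procedure has four steps. All random draws are independent.

**Step 1.** Place each unit in a holdout set $H$ with probability $\delta$. Let $J$ be the complement.

**Step 2.** Let $\hat\rho$ be the slope from regressing $x_i$ on $(1,y_i^*)$ over $i\in J$. Draw $\xi\sim\mathcal N(0,I_N)$ and form the responses $\hat w_i=x_i-\hat\rho y_i^*+\tau\xi_i$ for $i\in J$.

**Step 3.** For each $j\in[N]$, draw a set $I_j$ that contains each $i\ne j$ with probability $p$. Train the learner on $\{(z_i,\hat w_i):i\in I_j\cap J\}$. Call the output $\hat f_j$, and let $F_j=\hat f_j(z_j)$.

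**Step 4.** Compute the scaled sample correlations
$$
A=\sqrt{|J|-1}\;\mathrm{corr}_J(Y^*,F),\qquad G_0=\sqrt{|H|-1}\;\mathrm{corr}_H(Y^*,F).
$$
Obtain $G_1,\dots,G_M$ by recomputing $G_0$ after uniform random permutations of $(F_j)_{j\in H}$.

The *cross-fitted statistic* is
$$
C=\sqrt p\,A+\sqrt\delta\,G_0 .
$$
It uses all $N$ units for testing, and each instrument is trained on about $p^2N$ units. The rule that rejects when $C\in\mathcal R$ has no finite-sample guarantee, because the null distribution of $A$ is unknown.

To correct it, define
$$
W(a,g)=\sqrt\delta\,\frac{\phi(\sqrt p\,a+\sqrt\delta\,g)}{\phi(g)},\qquad
T_b=1\{\sqrt p\,A+\sqrt\delta\,G_b\in\mathcal R\}\,\min\{W(A,G_b),L\}.
$$
With $\bar T=(M+1)^{-1}\sum_{b=0}^MT_b$, the repetition returns
$$
S=\frac{(1-\gamma)\,T_0}{\max\{1,\bar T/\alpha\}}+1\Big\{G_0^2\ge\frac1{\gamma\alpha}\Big\}. \tag{2}
$$
We run $M$ repetitions on the same data and reject $H_0$ with probability
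$$
\psi_N=\min\Big\{1,\ \frac1M\sum_{k=1}^MS_k\Big\}. \tag{3}
$$

Two identities explain the construction. First, if $G_0$ is standard normal given $A$, a change of variables gives
$$
\mathbb E\big[W(A,G_0)\,1\{C\in\mathcal R\}\mid A\big]=\alpha \tag{4}
$$
for every value of $A$. The distribution of $A$ is therefore irrelevant for the level.

Second, let $U=\sqrt p\,G_0-\sqrt\delta\,A$. Since $A^2+G_0^2=C^2+U^2$, the weight also equals $\sqrt\delta\,\phi(A)/\phi(U)$, where $A=\sqrt p\,C-\sqrt\delta\,U$. If $U$ is standard normal given $C$, another change of variables gives, for every Borel set $E$,
$$
\mathbb E\big[W(A,G_0)\,1\{A\in E\}\mid C\big]=\int_E\phi(a)\,da. \tag{5}
$$
In particular, the weight has conditional mean one. We show that $U$ is asymptotically pure splitting noise, so averaging over splits removes the weight and leaves the cross-fitted decision.

In (2), the denominator removes the need for normality of $G_0$, and the indicator handles distant alternatives.

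**Assumption 1 (Instruments).** The vectors $z_1,\dots,z_N$ are exchangeable and independent of $(\varepsilon_i,\Pi_i)_{i\in[N]}$.

The joint law of $(\varepsilon_i,\Pi_i)_{i\in[N]}$ is unrestricted, and no moments are required. Assumptions 2 and 3 of Feng, Jaidee and Wang (2025) imply Assumption 1. As in their paper, the error variance may vary across units but may not depend on the instruments.

**Theorem 1 (Finite-sample level).** *In model (1), under Assumption 1 and $H_0$, we have $\mathbb E\psi_N\le\alpha$. This holds for every $N$ and $K$, every learner, and every choice of $(\delta,\gamma,\tau,L)$.*

The next two assumptions are used only for power. All distributions, as well as $K$ and $\Delta$, may vary with $N$. The tuning constants are held fixed.

**Assumption 2 (Errors and alternatives).** For some constants $\rho_N$,
$$
Y^*=u+m,\qquad X=\rho_NY^*+w,
$$
where:

(i) the triples $(z_i,w_i,m_i)$ are i.i.d. and independent of the vector $u$;

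(ii) $\mathbb Ew_i^4=O(1)$, $\mathbb Em_i^4\to0$ and $\mathrm{Cov}(m_i,w_i)=O(N^{-1/2})$;

(iii) the sample variance of $u$ converges in probability to a constant $\sigma^2>0$, and $N^{-1}\sum_iu_i^4=O_{\mathbb P}(1)$.

The dependence among the entries of $u$ is otherwise arbitrary. Two designs satisfy Assumption 2. In both, the $z_i$ are i.i.d. and independent of the errors, $x_i=\Pi(z_i)+v_i$, and $\mathbb E\Pi(z_i)^4=O(1)$.

*Design A (dependent errors).* Let $\varepsilon$ be any process that satisfies the conditions on $u$ in (iii). Let $v_i=\rho\varepsilon_i+\eta_i$, where the $\eta_i$ are i.i.d., independent of $\varepsilon$, and have bounded fourth moments. This is the form of endogeneity in the simulations of Feng, Jaidee and Wang (2025). For $\Delta=O(N^{-1/2})$, take
$$
u=(1+\rho\Delta)\varepsilon,\qquad m_i=\Delta\{\Pi(z_i)+\eta_i\},\qquad \rho_N=\frac{\rho}{1+\rho\Delta},\qquad w_i=\frac{\Pi(z_i)+\eta_i}{1+\rho\Delta}.
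$$

*Design B (Gaussian errors).* Let $(\varepsilon_i,v_i)$ be i.i.d. normal with a fixed nonsingular covariance. Suppose that $\Delta$ has a finite limit, $\Delta^4\,\mathbb E\Pi(z_i)^4\to0$, and $\Delta\,\mathrm{Var}\,\Pi(z_i)=O(N^{-1/2})$. This includes fixed alternatives under weak identification. Take $u=\varepsilon+\Delta v$, $m_i=\Delta\Pi(z_i)$ and $\rho_N=\mathrm{Cov}(v_i,u_i)/\mathrm{Var}(u_i)$. Then $w_i=(1-\rho_N\Delta)\Pi(z_i)+v_i-\rho_Nu_i$.

Let $\hat f$ be the learner's output on $n\sim\mathrm{Binomial}(N-1,p^2)$ independent copies of $(z_i,w_i+\tau\xi_i)$. Let $(z_0,m_0)$ be an independent copy of $(z_i,m_i)$.

**Assumption 3 (Learner).** After a deterministic increasing affine rescaling of the output, $\mathbb E\hat f(z_0)^4=O(1)$. Moreover, $\mathrm{Var}(\hat f(z_0)\mid\hat f)$ exceeds some positive constant with probability tending to one.

The rescaling does not affect the test. Assumption 3 excludes only degenerate or heavy-tailed predictions. The learner may overfit, be inconsistent, or depend discontinuously on every observation.

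Let $\bar\varphi_N=M^{-1}\sum_k1\{C_k\in\mathcal R\}$. Its expectation is the power of the uncorrected cross-fitted test.

**Theorem 2 (Power theory).** *There is an integer $L_0$, depending only on $(\alpha,\gamma,\delta)$, such that the following hold for $L\ge L_0$ under Assumptions 2 and 3.*

*(a) We have $\limsup_N\mathbb E(\bar\varphi_N-\psi_N)_+\le2\gamma$. In particular,*
$$
\mathbb E\psi_N\ge\mathbb P(C\in\mathcal R)-2\gamma-o(1).
$$

*(b) Suppose in addition that, for a constant $\mu$,*
$$
\mathbb E[\hat f(z_0)\mid\hat f]\overset p\to0,\qquad
\mathrm{Var}(\hat f(z_0)\mid\hat f)\overset p\to1,\qquad
\frac{\sqrt N}\sigma\mathrm{Cov}(m_0,\hat f(z_0)\mid\hat f)\overset{L^1}\to\mu. \tag{6}
$$
*Then*
$$
\liminf_N\mathbb E\psi_N\ge\mathbb P\big(\mathcal N(\mu,1)\in\mathcal R\big)-2\gamma.
$$

We add three remarks. First, $\mathcal N(\mu,1)$ is also the limit of $\sqrt{N-1}\,\mathrm{corr}(Y^*,\hat f(Z))$ when $\hat f$ is trained on a separate sample. Part (b) thus matches an oracle that has about $(1+p^2)N$ observations and knows $\rho_N$. The constants $\delta$, $\tau$ and $\gamma$ may be as small as desired.

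Second, $L_0$ does not depend on $N$, $K$, the learner or the data distribution. However, the value supplied by the proof grows at least exponentially in $1/\delta$, and each repetition calls the learner $N$ times. A smaller $L$ may reduce power but cannot violate the level.

Third, Theorem 2 is narrower than Theorem 1. If a linear adjustment does not remove the dependence between $v$ and $\varepsilon$, the level is still guaranteed, but we make no claim about power.

## 3 Power Comparisons

The comparisons in this section are analytical, and we report no simulations. We begin with the instrument model of Feng, Jaidee and Wang (2025), where $K$ may exceed $N$. The learner built on their kernel $z_i'z_j$ is
$$
\hat f(z)=\sum_i z'z_i\,(\hat w_i-\bar{\hat w}), \tag{7}
$$
where the sum and the mean run over the training set.

**Corollary 1 (Proportionally many instruments).** *Let $z_i=\Sigma^{1/2}e_i$, where the entries of $e_i$ are i.i.d. with mean zero, unit variance and bounded eighth moment. Let the eigenvalues of $\Sigma$ be bounded away from zero and infinity, and let $K/N\to c\in(0,\infty)$. Consider Design A or B with $\Pi(z)=z'\pi$, $\|\pi\|=O(1)$ and $\Delta\to0$. For the learner (7), Theorem 2(b) applies with*
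$$
\mu=\lim_{N\to\infty}\frac{\sqrt N\,\Delta\;\pi'\Sigma^2\pi}{\sigma\,\big[\pi'\Sigma^3\pi+(\mathrm{Var}(w_i)+\tau^2)\,\mathrm{tr}(\Sigma^2)/(p^2N)\big]^{1/2}},
$$
*whenever this limit exists and is finite.*

When $\|\pi\|$ is bounded away from zero, the test therefore detects departures of order $N^{-1/2}$.

**Corollary 2 (Classical efficiency bounds).** *Consider Design A with $\Delta=h/\sqrt N$, $\mathbb E\Pi(z_i)=0$ and $\mathrm{Var}\,\Pi(z_i)\to r^2>0$. Theorem 2(b) applies with $\mu=h/\sqrt V$ in each of the following cases.*

*(a) If $\mathbb E\hat f(z_0)^4=O(1)$ and $\mathbb E\{\hat f(z_0)-\Pi(z_0)\}^2\to0$ at any rate, then $V=\sigma^2/r^2$.*

*(b) Let $z_i\sim\mathcal N(0,\Sigma)$ with $\Sigma$ nonsingular, $\Pi(z)=z'\pi$, $\eta_i\sim\mathcal N(0,\sigma_\eta^2)$ and $K/N\to c<p^2$. Let the learner return $z'\hat\pi$, with $\hat\pi$ the least squares slope, when $n\ge N(c+p^2)/2$, and zero otherwise. Then*
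$$
V=\frac{\sigma^2}{r^2}+\frac{c}{p^2-c}\cdot\frac{\sigma^2(\sigma_\eta^2+\tau^2)}{r^4}.
$$

In (a), $V$ is the homoskedastic bound of Chamberlain (1987). In (b), as $\delta,\tau\to0$, $V$ tends to the many-instrument variance of limited information maximum likelihood (Bekker, 1994). Chioda and Jansson (2009) show that this variance is optimal among rotation-invariant procedures in the Gaussian model.

We next ask whether a simpler construction could do as well. Let $Q_N$ be the alternative under which $x_i=z_i'\pi+v_i$, with independent draws
$$
z_i\sim\mathcal N(0,I_K),\qquad(\varepsilon_i,v_i)\sim\mathcal N(0,I_2),\qquad\pi\sim\mathcal N(0,r_N^2I_K/K).
$$
For a constant $h>0$, suppose that
$$
K/N\to c\in(0,\infty),\qquad r_N\to0,\qquad\sqrt N r_N^2\to\infty,\qquad\Delta=\frac{h\sqrt K}{Nr_N^2}. \tag{8}
$$
The concentration parameter $Nr_N^2$ lies between $\sqrt K$ and $K$, which is the usual many-weak-instrument range.

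Consider the null laws under which the $z_i$ are i.i.d. $\mathcal N(0,I_K)$ and independent of $(\varepsilon_i,\Pi_i)_{i\in[N]}$. We distinguish three classes:

- $\mathcal P_0$, with no spillovers: $x_i=\Pi_i(z_i)$;
- $\mathcal P_1$, with one-directional spillovers: $x_i=\Pi_i(z_1,\dots,z_i)$;
- $\mathcal P_2$, with unrestricted spillovers: $x_i=\Pi_i(z_1,\dots,z_N)$.

**Theorem 3 (Power bounds).** *Assume (8), and let $h_0=h$, $h_1=h/\sqrt2$ and $h_2=0$. For $\ell=0,1,2$, every sequence of tests $\varphi_N$ with asymptotic level $\alpha$ over $\mathcal P_\ell$ satisfies*
$$
\limsup_N\mathbb E_{Q_N}\varphi_N\le\Phi(h_\ell-q_\alpha).
$$
*The test $\psi_N$ with learner (7), one-sided $\mathcal R$ and $L\ge L_0$ has finite-sample level $\alpha$ over $\mathcal P_0$ and satisfies*
$$
\liminf_N\mathbb E_{Q_N}\psi_N\ge\Phi\Big(\frac{(1-\delta)h}{\sqrt{1+\tau^2}}-q_\alpha\Big)-2\gamma.
$$

The bound for $\mathcal P_0$ is proved with a null that has a linear first stage and i.i.d. Gaussian errors. Knowing that the errors take this form therefore brings no first-order gain here.

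A split-sample permutation test, with its training units listed first, is valid over $\mathcal P_1$. So is any test whose level is established by revealing the units in order and using only the randomness of the next instrument. Such tests retain at most half of the squared noncentrality. Drawing the order at random does not help, because $Q_N$ is exchangeable. Our test escapes this bound because $S_k$ may exceed one and (3) truncates only after averaging. The proof for $\mathcal P_2$ also shows that valid tests based on $(Z,Y^*)$ alone, including AR-type tests, have trivial power under (8).

## 4 Conclusion

Under Assumption 1, a learned instrument can be used with a finite-sample guarantee that does not depend on the number of instruments, their strength, or the error dependence. Under Assumptions 2 and 3, the guarantee costs arbitrarily little asymptotic power relative to cross-fitting, even when the first stage is inconsistent. Two questions remain open. One is whether the same power can be reached with far fewer repetitions. The other is how to treat learners that also use the structural residuals, which matters for optimality when identification is too weak for consistent testing.

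## References

Andrews, D. W. K. and V. Marmer (2008). Exactly distribution-free inference in instrumental variables regression with possibly weak instruments. *Journal of Econometrics* 142.

Angrist, J. D. and A. B. Krueger (1991). Does compulsory school attendance affect schooling and earnings? *Quarterly Journal of Economics* 106.

Angrist, J. D. and A. B. Krueger (1995). Split-sample instrumental variables estimates of the return to schooling. *Journal of Business & Economic Statistics* 13.

Bekker, P. A. (1994). Alternative approximations to the distributions of instrumental variable estimators. *Econometrica* 62.

Belloni, A., D. Chen, V. Chernozhukov and C. Hansen (2012). Sparse models and methods for optimal instruments with an application to eminent domain. *Econometrica* 80.

Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 66.

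Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics* 34.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

Chioda, L. and M. Jansson (2009). Optimal invariant inference when the number of instruments is large. *Econometric Theory* 25.

Crudu, F., G. Mellace and Z. Sándor (2021). Inference in instrumental variable models with heteroskedasticity and many instruments. *Econometric Theory* 37.

Dovì, M.-S., A. B. Kock and S. Mavroeidis (2024). A ridge-regularized jackknifed Anderson–Rubin test. *Journal of Business & Economic Statistics* 42.

Dufour, J.-M. and J. Jasiak (2001). Finite sample limited information inference methods for structural equations and models with generated regressors. *International Economic Review* 42.

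Dunn, R., A. Ramdas, S. Balakrishnan and L. Wasserman (2023). Gaussian universal likelihood ratio testing. *Biometrika* 110.

Farbmacher, H., R. Groh, M. Mühlegger and G. Vollert (2024). Revisiting the many instruments problem using random matrix theory. arXiv:2408.08580.

Feng, Q., S. Jaidee and W. Wang (2025). Robust inference with high-dimensional instruments. arXiv preprint, June 2025.

Guo, F. R. and R. D. Shah (2023). Rank-transformed subsampling: inference for multiple data splitting and exchangeable p-values. arXiv:2301.02739.

Huo, Z., J. Wu and X. Guo (2026). High-dimensional instrumental variable tests with clustered data. arXiv:2612.04992.

Imbens, G. W. and P. R. Rosenbaum (2005). Robust, accurate confidence intervals with a weak instrument: quarter of birth and education. *Journal of the Royal Statistical Society A* 168.

Kleibergen, F. (2002). Pivotal statistics for testing structural parameters in instrumental variables regression. *Econometrica* 70.

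Kolesár, M., P. Min, W. Wang and Y. Zhang (2026). Cluster-robust inference for quadratic forms. arXiv:2602.13537.

Matsushita, Y. and T. Otsu (2024). A jackknife Lagrange multiplier test with many weak instruments. *Econometric Theory* 40.

Mikusheva, A. and L. Sun (2022). Inference with many weak instruments. *Review of Economic Studies* 89.

Mikusheva, A. and L. Sun (2024). Weak identification with many instruments. *Econometrics Journal* 27.

Moreira, M. J. (2003). A conditional likelihood ratio test for structural models. *Econometrica* 71.

Ramdas, A. and T. Manole (2023). Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. arXiv:2304.02611.

Soloff, J. A., R. F. Barber and R. Willett (2024). Bagging provides assumption-free stability. *Journal of Machine Learning Research* 25.

Tuvaandorj, P. (2024). Robust permutation tests in linear instrumental variables regression. *Journal of the American Statistical Association*; arXiv:2111.13774.

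Vovk, V. and R. Wang (2021). E-values: calibration, combination and applications. *Annals of Statistics* 49.

Wang, R. and A. Ramdas (2022). False discovery rate control with e-values. *Journal of the Royal Statistical Society B* 84.

Wasserman, L., A. Ramdas and S. Balakrishnan (2020). Universal inference. *Proceedings of the National Academy of Sciences* 117.

Yu, F. (2026). Identification and inference with machine-learned instruments. arXiv:2607.17478.

## A Technical details

For a vector $a\in\mathbb R^N$ and a set $J$, let $a_J$ be $a$ with the entries outside $J$ set to zero, and let $\bar a_J$ be the mean of $a$ over $J$. Entrywise multiplication is written $\circ$. For vectors, $o_{\mathbb P}(1)$ refers to the Euclidean norm. The internal randomness of one call to the learner is its *seed*. We use three lemmas.

**Lemma 1.** *Let $\omega_1,\dots,\omega_N$ be independent. Independently, draw sets $I_j$ as in Step 3 and independent seeds. Let $D_j$ be a square-integrable function of $\omega_j$, $I_j$, $(\omega_i)_{i\in I_j}$ and the $j$th seed. Suppose that $D_j$ has mean zero when $\omega_j$ alone is integrated out. Then*
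$$
\mathbb E\Big(\sum_jD_j\Big)^2\le\frac1\delta\sum_j\mathbb ED_j^2 .
$$

*Proof.* For fixed $I_j$ and seed, take the Hoeffding decomposition $D_j=\sum_{B\subseteq[N]}D_{j,B}$ in the variables $\omega$. A component vanishes unless $j\in B\subseteq I_j\cup\{j\}$.

The components of $\bar D_j=\mathbb E[D_j\mid\omega]$ are $\bar D_{j,B}=\mathbb E[D_{j,B}\mid\omega]$. Since $\mathbb P(B\setminus\{j\}\subseteq I_j)=p^{|B|-1}$ for $j\in B$, the Cauchy–Schwarz inequality gives
$$
\mathbb E\bar D_{j,B}^2\le p^{|B|-1}\,\mathbb ED_{j,B}^2.
$$
The $D_j$ are independent given $\omega$. Hence
$$
\sum_{i\ne j}\mathbb ED_iD_j
=\sum_B\sum_{\substack{i,j\in B\\ i\ne j}}\mathbb E\bar D_{i,B}\bar D_{j,B}
\le\sum_j\sum_{B\ni j}(|B|-1)\,p^{|B|-1}\,\mathbb ED_{j,B}^2 .
$$
Now use $\ell p^\ell\le p+\dots+p^\ell\le p/\delta$ and $1+p/\delta=1/\delta$. ∎

**Lemma 2 (Combinatorial central limit theorem).** *Let $u$ be a uniform random permutation of a fixed vector whose sample variance $\hat\sigma^2$ tends to $\sigma^2>0$ and for which $N^{-1}\sum_iu_i^4=O(1)$. Take finitely many fixed vectors $\mathbf v_k$ whose entries sum to zero. If $\|\mathbf v_k\|_\infty\to0$ and their Gram matrix tends to $\Gamma$, then $(\mathbf v_k'u/\sigma)_k\overset d\to\mathcal N(0,\Gamma)$.*

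This follows from the Cramér–Wold device and the theorem of Bolthausen (1984). For a unit vector $\mathbf v$ with zero sum, that theorem bounds the Kolmogorov distance between $\mathbf v'u/\hat\sigma$ and $\mathcal N(0,1)$ by an absolute constant times
$$
\sum_i|\mathbf v_i|^3\cdot\frac{1}{N\hat\sigma^3}\sum_i|u_i-\bar u|^3 .
$$

**Lemma 3.** *There is $L_0(\alpha,\gamma,\delta)$ such that the following holds for $L\ge L_0$ and all $c_1,\dots,c_M\in[-\infty,\infty]$. Let $U_k$ and $G_{kb}$, $1\le k,b\le M$, be i.i.d. standard normal. For finite $c_k$, compute $S_k$ from (2) with*
$$
A_k=\sqrt p\,c_k-\sqrt\delta\,U_k,\qquad G_{k0}=\sqrt\delta\,c_k+\sqrt p\,U_k .
$$
*For infinite $c_k$, put $S_k=1$. Define $\psi$ by (3), and let $\bar\varphi$ be the fraction of the $c_k$ that lie in $\mathcal R\cup\{\pm\infty\}$. Then $\mathbb E(\bar\varphi-\psi)_+\le2\gamma$.*

*Proof.* Consider one repetition with finite $c\in\mathcal R$. Choose $c_0=c_0(\alpha,\gamma,\delta)$ so that $|c|>c_0$ implies $\mathbb P(G_0^2\ge1/(\gamma\alpha))\ge1-\gamma$. For such $c$ we have $\mathbb ES\ge1-\gamma$.

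Now let $|c|\le c_0$. We have $W(A,G_0)\le e^{G_0^2/2}$ and $|G_0|\le(c_0+|A|)/\sqrt\delta$. Thus $W(A,G_0)\le L$ whenever $|A|\le a_L:=\sqrt{2\delta\log L}-c_0$. By (5),
$$
\mathbb ET_0\ge2\Phi(a_L)-1.
$$
Given $U$, the variables $T_1,\dots,T_M$ are i.i.d. in $[0,L]$. By (4) their mean is at most $\alpha$, so their variance is at most $L$. Therefore
$$
\mathbb E[(\bar T-\alpha)_+\mid U]\le\frac L{M+1}+\sqrt{\frac LM}\le\frac2{\sqrt L}.
$$
Jensen's inequality, applied given $U$, yields
$$
\mathbb ES\ge\frac{(1-\gamma)\{2\Phi(a_L)-1\}}{1+2/(\alpha\sqrt L)} .
$$

For large $L$ we conclude that $\mathbb ES_k\ge1-3\gamma/2$ whenever $c_k\in\mathcal R\cup\{\pm\infty\}$. The remaining $S_k$ are nonnegative.

For every finite $c$, (5) gives $\mathbb ET_0\le1$, so $\mathbb ES_k^2\le2L+2\le4L$ for all $k$. The $S_k$ are independent, so their average has standard deviation at most $2/\sqrt L$. Since $\bar\varphi\le1$,
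$$
\mathbb E(\bar\varphi-\psi)_+\le 3\gamma/2+2/\sqrt L,
$$
which is at most $2\gamma$ for large $L$. ∎

### A.1 Proof of Theorem 1

Fix a repetition. Condition on $(\varepsilon_i,\Pi_i)_{i\in[N]}$, the split, $\xi$, and the instruments, sets $I_j$ and seeds of the units in $J$. Under $H_0$ we have $Y^*=\varepsilon$. Since $x_i=\Pi_i(z_i)$, the conditioning fixes $Y^*$, $\hat\rho$, all training responses and $A$.

For $j\in H$, $F_j$ is one fixed function of $z_j$, $I_j\cap J$ and the $j$th seed. By Assumption 1, these triples are conditionally exchangeable over $j\in H$. Condition further on the unordered values of $(F_j)_{j\in H}$. Their arrangement is then uniform, so $G_0,\dots,G_M$ are i.i.d. By symmetry,
$$
\mathbb E\,\frac{T_0}{\max\{1,\bar T/\alpha\}}=\mathbb E\,\frac{\bar T}{\max\{1,\bar T/\alpha\}}\le\alpha .
$$
Under a uniform permutation, a well-defined sample correlation on $H$ has second moment $1/(|H|-1)$. Hence $\mathbb EG_0^2\le1$, and the indicator in (2) has mean at most $\gamma\alpha$. Thus $\mathbb ES_k\le\alpha$ for each $k$, and $\mathbb E\psi_N\le\alpha$. ∎

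### A.2 Proof of Theorem 2

Moving a constant from $m$ to $u$, we may assume $\mathbb Em_i=0$. The procedure treats the units symmetrically, and the triples $(z_i,w_i,m_i)$ are i.i.d. and independent of $u$. We may therefore apply an independent uniform permutation to $u$ without changing the law of the output.

Parts 1–3 below study the *ideal* procedure, in which $\hat\rho$ is replaced by $\rho_N$. Its responses are $w_i+\tau\xi_i$. Part 4 restores $\hat\rho$.

Let $\mathcal G$ be generated by $(Z,w,m)$, the unordered entries of $u$, and all random draws of the procedure. The ideal predictions are $\mathcal G$-measurable. Given $\mathcal G$, the vector $u$ is uniformly permuted.

**Part 1: Averages of predictions.** Fix a repetition and put $\zeta_j=1\{j\in H\}-\delta$. Each $\hat f_j$ has the law of $\hat f$ and is independent of $\omega_j=(z_j,w_j,m_j,\zeta_j,\xi_j)$. Let $R_j$ be $F_j$, $F_j^2$ or $F_jm_j$. Lemma 1 gives
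$$
\mathbb E\Big[N^{-1/2}\sum_j\{R_j-\mathbb E(R_j\mid\hat f_j)\}\Big]^2\le\delta^{-1}\mathbb ER_1^2. \tag{A.1}
$$
The right side is $O(1)$ in the first two cases and $o(1)$ in the third.

Let $s^2=N^{-1}\sum_j(F_j-\bar F)^2$. By (A.1) and Jensen's inequality,
$$
s^2\ge N^{-1}\sum_j\mathrm{Var}(F_j\mid\hat f_j)+o_{\mathbb P}(1).
$$
By Assumption 3, $s$ and $1/s$ are both $O_{\mathbb P}(1)$. Define
$$
\hat\mu=\frac1{\sigma s\sqrt N}\sum_jF_jm_j .
$$
If (6) holds, the fourth-moment bound upgrades its first two limits to $L^1$ convergence. Convergence in $L^1$ passes to averages of identically distributed terms. So (A.1) gives
$$
s\overset p\to1\quad\text{and}\quad\hat\mu\overset p\to\mu\qquad\text{under (6)}. \tag{A.2}
$$

Next, let $d_j$ be functions of the data and of the draws in the other repetitions. Condition on these and apply Lemma 1 with $\omega_j=(\zeta_j,\xi_j)$. For $\ell\in\{0,1,2\}$,
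$$
\mathbb E\Big[N^{-1/2}\sum_j\zeta_jF_j^\ell d_j\Big]^2\le\frac1{\delta N}\sum_j\mathbb EF_j^{2\ell}d_j^2. \tag{A.3}
$$
The same bound holds with $\zeta_j$ replaced by $\xi_j1\{j\in J\}$ or $\xi_j1\{j\in H\}$.

**Part 2: Orthogonality.** For each repetition, let $\mathbf a$ and $\mathbf g_0$ be the unit vectors in the directions of $(F-\bar F_J)_J$ and $(F-\bar F_H)_H$. These are well defined with probability tending to one. Let $\mathbf g_b$ be $\mathbf g_0$ after the $b$th permutation. Then
$$
A=\mathbf a'Y^*/\hat\sigma_J,\qquad G_b=\mathbf g_b'Y^*/\hat\sigma_H,
$$
where $\hat\sigma_J$ and $\hat\sigma_H$ are the sample standard deviations of $Y^*$ on the two sets. Both tend to $\sigma$ in probability, by Assumption 2 and Chebyshev's inequality over the split. Define also
$$
\mathbf c=\sqrt p\,\mathbf a+\sqrt\delta\,\mathbf g_0,\qquad
\mathbf n=\sqrt p\,\mathbf g_0-\sqrt\delta\,\mathbf a,\qquad
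\mathbf q=\frac{\xi-\bar\xi}{\sqrt N},\qquad
\mathbf l=-\frac{(w-\bar w_J)_J}{\tau p\sqrt N}.
$$
All these vectors are $\mathcal G$-measurable, sum to zero and have norm $O_{\mathbb P}(1)$. Their largest entries are $O_{\mathbb P}(N^{-1/4})$ by the fourth-moment bounds. We establish four facts.

*(F1) The unit vector $\mathbf n_k$ is orthogonal to $\mathbf c_k$. It is asymptotically orthogonal to $\mathbf c_{k'}$ and $\mathbf n_{k'}$ for $k'\ne k$.*

The first statement holds because $\mathbf a$ and $\mathbf g_0$ have disjoint supports. By (A.3) with $d_j=1$, the means and variances of $F$ on $J$ and on $H$ differ from $\bar F$ and $s^2$ by $o_{\mathbb P}(1)$. With $\mathbf f=(F-\bar F)/(s\sqrt N)$, it follows that
$$
\mathbf c=\mathbf f+o_{\mathbb P}(1),\qquad \mathbf n=\frac{\zeta\circ\mathbf f}{\sqrt{p\delta}}+o_{\mathbb P}(1).
$$
Mark a second repetition with tildes. Apply (A.3) with $\ell\in\{0,1\}$ and $d_j\in\{1,\tilde F_j,\tilde\zeta_j,\tilde\zeta_j\tilde F_j\}$. This shows that the inner products of $\zeta\circ\mathbf f$ with $\tilde{\mathbf f}$ and with $\tilde\zeta\circ\tilde{\mathbf f}$ are $O_{\mathbb P}(N^{-1/2})$.

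*(F2) For $b\ge1$, $\mathbf g_{kb}$ is asymptotically orthogonal to every other listed vector and to $m$.*

For a fixed vector $\mathbf v$, the second moment of $\mathbf g_{kb}'\mathbf v$ over that permutation is at most $\|\mathbf v\|^2/(|H|-1)$. Also, $\|m\|^2=o_{\mathbb P}(N)$.

*(F3) We have $\|\mathbf q_k\|\overset p\to1$, and $\mathbf q_k$ is asymptotically orthogonal to every other listed vector and to $m$.*

For $\mathbf a_k$ and $\mathbf g_{k0}$, and hence for $\mathbf c_k$ and $\mathbf n_k$, use the version of (A.3) with $\xi_j$. The permuted vectors are covered by (F2). All remaining vectors are independent of the noise $\xi$ in repetition $k$.

*(F4) We have $\mathbf l'm=O_{\mathbb P}(1)$ and*
$$
\frac{\mathbf a'm}\sigma=\sqrt p\,\hat\mu+o_{\mathbb P}(1+|\hat\mu|),\qquad
\frac{\mathbf g_0'm}\sigma=\sqrt\delta\,\hat\mu+o_{\mathbb P}(1+|\hat\mu|).
$$

The first claim follows from Assumption 2(ii). For the others, note that $\sum_{j\in H}m_j=o_{\mathbb P}(\sqrt N)$. Together with (A.3) for $d_j=m_j$, this gives
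$$
\sum_{j\in H}(F_j-\bar F_H)m_j=\delta\sum_jF_jm_j+o_{\mathbb P}(\sqrt N).
$$
The same holds on $J$ with $p$ in place of $\delta$. Divide by the norms, which are $s\sqrt{\delta N}\{1+o_{\mathbb P}(1)\}$ and $s\sqrt{pN}\{1+o_{\mathbb P}(1)\}$.

**Part 3: The joint limit.** Let $\Theta_N$ collect the Gram matrix of all the vectors above, the numbers $\mathbf l_k'm$, and the numbers $\hat\mu_k$, the last regarded as elements of $[-\infty,\infty]$. It is $\mathcal G$-measurable and tight. Every subsequence thus has a further subsequence along which $\Theta_N$ converges in law to some $\Theta$. It suffices to prove the theorem along such a subsequence.

Apply Lemma 2 given $\mathcal G$. Jointly with $\Theta_N$, the inner products of the listed vectors with $u/\sigma$ converge in law. Given $\Theta$, their limit is centered Gaussian with the limiting Gram matrix as covariance. By (F2) and (F4),
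$$
\begin{aligned}
C_k&=\hat\mu_k+\mathbf c_k'u/\sigma+o_{\mathbb P}(1+|\hat\mu_k|),\\
U_k&=\mathbf n_k'u/\sigma+o_{\mathbb P}(1+|\hat\mu_k|),\\
G_{kb}&=\mathbf g_{kb}'u/\sigma+o_{\mathbb P}(1),\qquad b\ge1 .
\end{aligned}
$$
By (F1) and (F2), the limits of $\mathbf n_k'u/\sigma$ and of $G_{kb}$, $b\ge1$, are i.i.d. standard normal. They are independent of the limit $(C_1^\infty,\dots,C_M^\infty)$ of the cross-fitted statistics. No restriction on the dependence among the $C_k^\infty$ is needed.

Pass to an almost surely convergent representation. If $C_k^\infty$ is infinite, then $G_{k0}/C_k\to\sqrt\delta$. In that case $W(A_k,G_{k0})\to0$, the indicator in (2) tends to one, and $S_k\to1$. If $C_k^\infty$ is finite, the discontinuities of (2) and of $1\{C_k\in\mathcal R\}$ have probability zero in the limit.

Hence, given $(C_k^\infty)_k$, the limit of $(S_k)_k$ is the one described in Lemma 3. That lemma and bounded convergence prove (a) for the ideal procedure. Under (6), (A.2) gives $C_k^\infty\sim\mathcal N(\mu,1)$, which proves (b) for it.

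**Part 4: The estimated slope.** Put
$$
\kappa_k=\frac{\sigma\sqrt N(\rho_N-\hat\rho_k)}\tau,\qquad
\mathbf t_k=\kappa_k\,\frac{Y^*-\bar Y^*}{\sigma\sqrt N},
$$
and let $\xi^{(k)}$ be the noise in repetition $k$. Up to an additive constant, the actual responses are the entries of $w+\tau(\xi^{(k)}+\mathbf t_k)$. The actual procedure is therefore the ideal one with shifted noise.

The shifts depend only on the data and the splits. Conditioning on these gives, for every bounded function $\Psi$ of $(C_k,S_k)_k$,
$$
\mathbb E\Psi(\text{actual})=\mathbb E[\Lambda_N\Psi(\text{ideal})],\qquad
\Lambda_N=\exp\sum_k\big(\mathbf t_k'\xi^{(k)}-\tfrac12\|\mathbf t_k\|^2\big). \tag{A.4}
$$
Since
$$
\hat\rho-\rho_N=\frac{(w-\bar w_J)_J'Y^*}{(|J|-1)\hat\sigma_J^2},
$$
we have $\kappa_k=\mathbf l_k'(u+m)/\sigma+o_{\mathbb P}(1)$. Moreover, by (F3),
$$
\mathbf t_k'\xi^{(k)}=\kappa_k\,\mathbf q_k'u/\sigma+o_{\mathbb P}(1),\qquad\|\mathbf t_k\|^2=\kappa_k^2+o_{\mathbb P}(1).
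$$
Thus $\Lambda_N$ converges, jointly with the variables in Part 3, to
$$
\Lambda=\exp\sum_k\big\{\kappa_k^\infty V_k-\tfrac12(\kappa_k^\infty)^2\big\},
$$
where $V_k$ is the limit of $\mathbf q_k'u/\sigma$.

By (F3), the $V_k$ are i.i.d. standard normal and independent of all the other limits, including the $\kappa_k^\infty$. So $\Lambda$ has conditional mean one given those limits. Since $\mathbb E\Lambda_N=1=\mathbb E\Lambda$, the sequence $\Lambda_N$ is uniformly integrable. By (A.4), the actual and ideal vectors $(C_k,S_k)_k$ have the same limit law. This proves (a) and (b). ∎

### A.3 Proof of Corollary 1

In both designs, $\mathrm{Cov}(z_i,m_i)=\Delta\Sigma\pi$. The training response is $\tilde w_i=\lambda z_i'\pi+\nu_i$, where $\lambda\to1$ and $\nu_i$ is independent of $z_i$ with bounded fourth moment. We may take $\mathbb E\nu_i=0$.

Divide (7) by $p^2N$ and put $t_i=z_i\tilde w_i-\lambda\Sigma\pi$. Then $\hat f(z)=z'\hat\theta$, where
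$$
\hat\theta=\frac1{p^2N}\Big(n\lambda\Sigma\pi+\sum_{i\le n}t_i-\bar{\tilde w}\sum_{i\le n}z_i\Big).
$$
With $b=\Sigma^{1/2}\pi$, direct calculation gives
$$
\mathrm{Var}(t_i)=\mathbb E\tilde w_i^2\,\Sigma+\lambda^2\Sigma^{1/2}\big\{bb'+(\mathbb Ee_{11}^4-3)\,\mathrm{diag}(b\circ b)\big\}\Sigma^{1/2}.
$$
The second term has bounded nuclear norm.

The eighth-moment bound and the Cauchy–Schwarz inequality give $\mathbb E\|t_i\|^4=O(K^2)$ and $\mathbb E\|\bar{\tilde w}\sum_iz_i\|^4=O(K^2)$. Thus the last term of $\hat\theta$ is $O(N^{-1/2})$ in $L^4$, and $\mathbb E\|\hat\theta\|^4=O(1)$. It follows that $\mathbb E\hat f(z_0)^4=O(1)$.

Given $n$, the quadratic form $N^{-2}(\sum_it_i)'\Sigma(\sum_it_i)$ has variance $O(K^2/N^3+K/N^2)=o(1)$. Every fixed linear form of bounded norm in $N^{-1}\sum_it_i$ has variance $O(1/N)$. Therefore
$$
\hat\theta'\Sigma\hat\theta=\pi'\Sigma^3\pi+\frac{(\mathrm{Var}(w_i)+\tau^2)\,\mathrm{tr}(\Sigma^2)}{p^2N}+o_{\mathbb P}(1).
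$$
The deterministic part is bounded away from zero and infinity. Also,
$$
\sqrt N\,\mathrm{Cov}(m_0,\hat f(z_0)\mid\hat f)=\sqrt N\Delta\,\pi'\Sigma\hat\theta=\frac{n\lambda}{p^2N}\sqrt N\Delta\,\pi'\Sigma^2\pi+O_{L^2}(\Delta).
$$
Finally, $\mathbb E[\hat f(z_0)\mid\hat f]=0$. Rescaling by the square root of the deterministic variance gives Assumption 3 and (6). ∎

### A.4 Proof of Corollary 2

Here $\sqrt N\,\mathrm{Cov}(m_0,\hat f(z_0)\mid\hat f)=h\,\mathrm{Cov}(\Pi(z_0),\hat f(z_0)\mid\hat f)$. Part (a) follows on rescaling by $r$.

For (b), let $\lambda=1/(1+\rho\Delta)$. The event $n\ge N(c+p^2)/2$ has probability tending to one. On it, $\Sigma^{1/2}(\hat\pi-\lambda\pi)$ is spherically symmetric given $n$. Its squared norm has the law of
$$
(\lambda^2\sigma_\eta^2+\tau^2)\,\chi^2_K/\chi^2_{n-K},
$$
with independent chi-square variables. This ratio has bounded second moment, which gives the fourth-moment condition. It also follows that $\pi'\Sigma\hat\pi\to r^2$ in $L^1$ and
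$$
\hat\pi'\Sigma\hat\pi\overset p\to r^2+\frac{(\sigma_\eta^2+\tau^2)\,c}{p^2-c}.
$$
Rescaling gives (6) with the stated $V$. ∎

### A.5 Proof of Theorem 3

Write $r=r_N$, $Q=Q_N$, $\varsigma^2=1+\Delta^2$ and $\Gamma=r^2ZZ'/K$. By (8), $\Delta\to0$ and $N\Delta^4r^4=O(\Delta^2)$. We use the Wishart facts
$$
\|Z\|_{\rm op}^2=O_{\mathbb P}(N),\qquad
\|ZZ'/K-I\|_F^2=\{1+o_{\mathbb P}(1)\}N^2/K,\qquad
\mathbb E\|\Gamma\|_F^2=O(Nr^4).
$$

We also use the following form of the Neyman–Pearson lemma. If $\log(dQ/dP)\overset d\to\mathcal N(a^2/2,a^2)$ under $Q$ for some $a>0$, then tests of asymptotic level $\alpha$ under $P$ have limiting power at most $\Phi(a-q_\alpha)$. To see this, take limits in
$$
\mathbb E_Q\varphi\le t\,\mathbb E_P\varphi+\mathbb E_Q(1-t\,dP/dQ)_+
$$
and minimize over $t>0$.

**No spillovers.** Let $b=(\Delta,1)'$ and $b_0=(0,1)'$. Let $\Omega$ be the covariance of $(\varepsilon_i+\Delta v_i,v_i)$. Under $Q$ and given $Z$, the pair $(Y^*,X)$ is centered Gaussian with covariance $\Omega\otimes I+bb'\otimes\Gamma$.

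Let $P\in\mathcal P_0$ have a linear first stage, the same distribution of $\pi$, and i.i.d. Gaussian errors with covariance $\Omega+r^2(bb'-b_0b_0')$. Both conditional covariance matrices tend to the identity in operator norm. Their difference is
$$
(bb'-b_0b_0')\otimes(\Gamma-r^2I),
$$
whose squared Frobenius norm is $(2\Delta^2+\Delta^4)\,r^4\,\|ZZ'/K-I\|_F^2\overset p\to2h^2$.

Diagonalizing, the log likelihood ratio under $Q$ is $\frac12\sum_i\{\lambda_ig_i^2-\log(1+\lambda_i)\}$. Here the $g_i$ are i.i.d. standard normal given $Z$, $\max_i|\lambda_i|\overset p\to0$, and $\sum_i\lambda_i^2\overset p\to2h^2$. It converges in law to $\mathcal N(h^2/2,h^2)$, which proves the bound for $\mathcal P_0$.

**One-directional spillovers.** Let $Z_{<t}$, $X_{<t}$ and $v_{<t}$ contain the first $t-1$ rows. Under $Q$, the posterior of $\pi$ given the first $t-1$ observations is $\mathcal N(\hat\pi_t,\Upsilon_t)$, where
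$$
\Upsilon_t=(Z_{<t}'Z_{<t}+KI/r^2)^{-1},\qquad\hat\pi_t=\Upsilon_tZ_{<t}'X_{<t}.
$$
Given those observations and $z_t$, the variable $y_t^*$ is normal with mean $\theta_t=\Delta z_t'\hat\pi_t$ and variance $\varsigma^2+\Delta^2z_t'\Upsilon_tz_t$.

Define $Q'$ and $P$ by replacing this conditional law with $\mathcal N(\theta_t,\varsigma^2)$ and $\mathcal N(0,\varsigma^2)$, respectively. In both, keep the law of $z_t$ and the conditional law of $x_t$ given the past, $z_t$ and $y_t^*$.

Under $P$, the vector $Y^*$ is independent of $Z$. By recursion, $x_t$ is a function of $z_1,\dots,z_t$, $Y^*$ and independent random draws. Thus $P\in\mathcal P_1$. Since $\Upsilon_t\preceq r^2I/K$, the chain rule gives
$$
\mathrm{KL}(Q\,\|\,Q')\le\tfrac14\sum_t\mathbb E(\Delta^2z_t'\Upsilon_tz_t)^2=O(N\Delta^4r^4)\to0 .
$$

Under $Q$ and uniformly in $t$, we have $\Upsilon_t=(r^2/K)\{I+o_{\mathbb P}(1)\}$ in operator norm, $\|Z_{<t}'Z_{<t}\pi\|=o_{\mathbb P}(N)$, and $\|Z_{<t}'v_{<t}\|=O_{\mathbb P}(N)$. Hence, uniformly in $t$,
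$$
\Delta^2\|\hat\pi_t\|^2=\frac{h^2\,\|Z_{<t}'v_{<t}\|^2}{N^2K}+o_{\mathbb P}(N^{-1})=O_{\mathbb P}(N^{-1}).
$$
The variable $\|Z_{<t}'v_{<t}\|^2$ is a product of independent $\chi^2_{t-1}$ and $\chi^2_K$ variables. It has mean $(t-1)K$ and standard deviation $O(N^{3/2})$. Therefore $\sum_t\Delta^2\|\hat\pi_t\|^2\overset p\to h^2/2$.

Given the past, $\theta_t\sim\mathcal N(0,\Delta^2\|\hat\pi_t\|^2)$. The martingale $\sum_t(\theta_t^2-\Delta^2\|\hat\pi_t\|^2)$ thus has predictable variation $O_{\mathbb P}(1/N)$. It follows that $\sum_t\theta_t^2\overset p\to h^2/2$ and $\max_t|\theta_t|\overset p\to0$. By Pinsker's inequality, these limits also hold under $Q'$. The martingale central limit theorem gives, under $Q'$,
$$
\log\frac{dQ'}{dP}=\sum_t\frac{\theta_t(y_t^*-\theta_t)}{\varsigma^2}+\sum_t\frac{\theta_t^2}{2\varsigma^2}\overset d\to\mathcal N\Big(\frac{h^2}4,\frac{h^2}2\Big).
$$
This proves the bound for $\mathcal P_1$ against $Q'$, and hence against $Q$.

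**Unrestricted spillovers.** Under $Q$, we have $Y^*\mid Z\sim\mathcal N(0,\varsigma^2I+\Delta^2\Gamma)$. Let $P$ draw $Y^*\sim\mathcal N(0,\varsigma^2I)$ independently of $Z$, and then draw $X$ from its conditional law under $Q$. Then $P\in\mathcal P_2$ and
$$
\mathrm{KL}(Q\,\|\,P)\le\tfrac14\Delta^4\,\mathbb E\|\Gamma\|_F^2\to0.
$$
The limiting power is therefore at most $\alpha$.

**Attainment.** The level follows from Theorem 1. For any deterministic sequence with $\|\pi\|/r\to1$, Design B holds and Corollary 1 applies with $\sigma=1$, $\mathrm{Var}(w_i)\to1$ and
$$
\mu=\frac{h\sqrt c}{\{(1+\tau^2)\,c/p^2\}^{1/2}}=\frac{ph}{\sqrt{1+\tau^2}}.
$$
Under $Q$ we have $\|\pi\|/r\overset p\to1$. Passing to almost surely convergent subsequences and applying Fatou's lemma gives the stated lower bound. ∎
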